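# A Limit Theorem for the Optimal Network Problem on Random Points in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal network problem asks for a set of arcs, within a construction budget, that minimizes the sum of all shortest-path lengths. We consider n independent uniform points in a planar convex region of area one, with Euclidean construction and routing costs. Let η > 0 be fixed and let the budget B lie between $n^{1/2+\eta}$ and $n^{2-\eta}$. We show that the least possible mean detour (route length minus straight-line distance) is asymptotic in probability to $\gamma\log(n^2/B)/B$. The constant γ depends only on the region. It is given by a variational formula, which we do not evaluate. If junctions may be built away from the given points, the same law holds with constant exactly γ/3. We also give a randomized polynomial-time heuristic that, with any prescribed probability below one, is within a constant factor of the optimal detour.

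## 1. Introduction

This paper studies the optimal network problem of Scott [9] on random instances. Let K be a compact convex region of area one in the plane, and let n *cities* be chosen independently and uniformly from K. A *network* H is a connected graph with straight arcs whose nodes are the cities. A route may change arcs only at a node. A *network with junctions* may have finitely many additional nodes anywhere in the plane.

Write |H| for the total length of the arcs. The problem is

$$\text{Minimize}\quad D(H)=\frac1{n(n-1)}\sum_{p\ne q}\bigl(\operatorname{dist}_H(p,q)-|p-q|\bigr)\qquad\text{subject to}\quad |H|\le B .$$

The summand is the *detour* of the pair of cities (p,q). Subtracting the straight-line distances does not change the optimal networks. It isolates the part of the routing cost that a designer controls. Let OPT(B) be the optimal value, and let $\mathrm{OPT}^J(B)$ be the infimum when junctions are allowed.

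The general problem is NP-complete [6]. Wong [10] showed that, when routing and construction costs may differ, it is hard to approximate even within a factor $n^{1-\varepsilon}$. He closed by proposing a probabilistic analysis in the manner of Karp [7]. For the traveling salesman problem, that analysis rests on the limit theorem of Beardwood, Halton and Hammersley [4]. We prove a corresponding theorem for network design.

A minimum spanning tree has length of order $n^{1/2}$, and the complete network has length of order $n^2$. For fixed η > 0 and $n^{1/2+\eta}\le B\le n^{2-\eta}$ we show that, in probability,

$$\mathrm{OPT}(B)\sim\gamma\,\frac{\log(n^2/B)}{B},\qquad \mathrm{OPT}^J(B)\sim\frac{\gamma}{3}\,\frac{\log(n^2/B)}{B}.$$

So in this range, forbidding junctions triples the budget needed for a given mean detour, whatever the shape of K.

Informally, the factor 3 arises as follows. A route loses about the same amount in each doubling of the distance from its nearer end, from $\sigma\approx(B/n^2)^{1/3}$ up to 1. A straight road with junctions serves all these distances at once. Without junctions, a road must bend at every city where it can be entered. If its arcs have length σ exp(u), it is hard to enter at distances below σ exp(u), and it is too crooked at distances above σ exp(4u). The logarithmic range of distances therefore splits into fractions $\alpha_j=3\cdot4^{-j}$, j ≥ 1, each with its own roads. The best division of the budget among them multiplies the detour by $(\sum_j\sqrt{\alpha_j})^2=3$.

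Section 2 reviews earlier work. Section 3 introduces the variational problem that defines γ. Sections 4 and 5 prove matching lower and upper bounds. Section 6 derives the limit theorem and the heuristic, and Section 7 lists what remains open.

The abbreviation w.h.p. means with probability tending to one. The letter C denotes constants depending only on K. Constants in O(·) may also depend on any parameter held fixed as n → ∞.

## 2. Previous Work in Probabilistic Network Design

Wong [11] analyzed a heuristic for random planar instances and gave conditions under which its relative error in total routing cost is small. The detour is a lower-order part of that cost, so it calls for a finer analysis.

The closest work is that of Aldous and Kendall [1], who allow junctions and consider budgets of order $\sqrt n$. By adding Poisson lines to a Steiner tree they obtain $D=O(\log n/\sqrt n)$, in our normalization. For equidistributed cities they prove the lower bound $\Omega(\sqrt{\log n}/\sqrt n)$. Kendall [8] shows that shortest routes in the Poisson line network itself have logarithmic mean detour, with different constants in the upper and lower bounds.

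We use two ideas from [1]. One is that sparse Poisson lines give logarithmic detours. The other is that a short route must run nearly parallel to its chord, which limits the number of pairs that a piece of road can serve. Here Poisson lines only connect the main roads, which come from an optimization over all stationary families of lines.

Other authors measure routes by their ratio to the straight-line distance. Aldous and Lando [2] and Aldous and Shun [3] compare such ratios with network length. Dujmović, Morin and Smid [5] compare the average ratio with the number of arcs. These papers do not determine the asymptotic value of the optimal detour or the effect of junctions on it.

## 3. A Variational Problem for Families of Lines

For a real or vector function f on an interval $[a,b]\subset(0,\infty)$, define its *energy*

$$E(f)=\int_a^b\left(\frac12\Bigl|f'-\frac f{2x}\Bigr|^2+\frac{|f|^2}{8x^2}\right)dx=\frac12\int_a^b|f'|^2\,dx-\left[\frac{|f|^2}{4x}\right]_a^b. \tag{1}$$

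The equality is the identity behind Hardy's inequality. The first integrand is comparable to $|f'|^2+|f|^2/x^2$. Energy is unchanged by the rescaling $f(x)\mapsto t^{-1/2}f(tx)$.

We identify a line λ, regarded as an affine function, with the point (λ(0), λ′) of the plane. Its *size* is max(|λ(0)|, |λ′|). Let Λ be a locally finite set of such points. A *track* of Λ is a continuous function made of finitely many pieces of lines of Λ.

Fix an integer m ≥ 3 and put $T=2^{m^2}$. Let c(Λ) be the smaller of $m^3$ and the infimum of the energies of the tracks of Λ on [1,T].

**Definition.** The set Λ is *A-tame* if, for every integer R ≥ 1, it has at most $AR^4$ lines of size at most R. A function f on [1,T] is *δ-tangent* to Λ if, for every x outside a set of measure δ, some λ ∈ Λ satisfies |f(x) − λ(x)| + |f′(x) − λ′| ≤ δ.

**Lemma 1.** Given m, A and ε > 0, there is δ > 0 with the following property. If Λ is A-tame, f is δ-tangent to Λ and $E(f)\le m^3$, then Λ has a track on [1,T] of energy at most E(f) + ε. This track uses only lines of size at most 1/δ, each at most once.

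**Proof.** Suppose that $(\Lambda_i,f_i)$ are counterexamples with $\delta_i\to0$. Pass to a subsequence along which $\Lambda_i$ converges to a locally finite set Λ, and $f_i$ converges uniformly and weakly in $H^1$ to a function f. Then $E(f)\le\liminf E(f_i)$.

By Chebyshev's inequality, outside a set of measure $\delta_i+O(R^{-2})$ the function $f_i$ is within $\delta_i$ of a line of $\Lambda_i$ of size at most R. At a point where this holds for infinitely many i, f lies on a line of Λ. Hence f lies on Λ almost everywhere. Since f′ = λ′ almost everywhere on {f = λ}, f is 0-tangent to Λ.

The same argument shows that E attains its minimum on the functions 0-tangent to Λ. Replace f by a minimizer. By (1), each line of Λ then meets f in an interval or not at all, since otherwise the line would give a shortcut. Call the nondegenerate intervals *segments*. They cover almost all of [1,T].

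Choose $x_1$ near 1 and $x_2$ near T, interior to segments, so that continuing their lines out to 1 and T costs less than ε/2 in energy. This is possible because $f'^2$ is integrable. Let S exceed the absolute slopes of these two lines and also $2\max|f|/\min(x_1-1,T-x_2)$. Call a line *steep* if its absolute slope exceeds S.

Only finitely many segments are not steep. Removing them from $[x_1,x_2]$ leaves finitely many gaps. Consider a gap (u,v), whose ends lie on non-steep lines $\nu_1$ and $\nu_2$. A rising steep line with a segment in the gap is below f at 1 and above f at T. It is therefore at most f at u and at least f at v. The reverse holds for a falling line. Let $\lambda_+$ and $\lambda_-$ be the least steep rising and falling lines with segments in the gap.

If there are no falling lines, then $f-\lambda_+$ is nondecreasing on the gap, and so vanishes there. The case of no rising lines is symmetric.

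Otherwise f lies between $\lambda_+$ and $\lambda_-$ at u and at v, and these two lines cross at some w ∈ [u,v]. Replace f by the median of $\lambda_+,\lambda_-,\nu_1$ on [u,w], and by the median of $\lambda_+,\lambda_-,\nu_2$ on [w,v]. The polynomial $(s-\lambda_+')(s-\lambda_-')$ is nonpositive at every new slope s and nonnegative at almost every old slope. The endpoint values are unchanged, so integration shows that $\int f'^2$ does not increase.

Thus Λ has a track of energy at most $\liminf E(f_i)+\varepsilon/2$. Its corners are transversal crossings, so they persist when its lines are perturbed. For large i we obtain a track of $\Lambda_i$ of energy at most $E(f_i)+\varepsilon$, with lines of bounded size. Repeated lines can be removed by shortcuts. This is a contradiction. □

We now ask one family of lines to serve many origins at many distances. Let k ≥ 1 and $W=T^{k+1}$. A *source* is a triple $s=(x_0,\mu,\pm)$, where $x_0\in[0,W]$ and μ is a line. It represents a traveler who starts on μ at abscissa $x_0$ and wishes to follow μ to the right or to the left. For 0 ≤ i < k, the *view* of Λ from s in *window* i is

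$$\Lambda[s,i]=\bigl\{\,x\mapsto T^{-i/2}(\lambda-\mu)(x_0\pm T^ix)\ :\ \lambda\in\Lambda\,\bigr\}.$$

Taking a view is an area-preserving affine map of the plane of lines.

Call a random set Λ *stationary* if its law is invariant under translations of that plane. Its *intensity* ρ is its expected number of points per unit area. Markov's inequality gives

$$\Pr(\Lambda[s,i]\text{ is not }A\text{-tame})\le\sum_R\frac{4\rho R^2}{AR^4}\le\frac{7\rho}A. \tag{2}$$

With $x_0$ uniform in [0,W], put

$$c_\pm(\Lambda)=\frac1{k\log T}\sum_{i<k}\mathbb E\,c\bigl(\Lambda[(x_0,0,\pm),i]\bigr),\qquad \varphi_{m,k}(w_+,w_-)=\inf_\Lambda\ (\rho+w_+c_++w_-c_-),$$

where the infimum is over stationary sets. Since $0\le c_\pm\le2m$, the function $\varphi_{m,k}$ is Lipschitz, uniformly in k.

For z ∈ K and a direction θ ∈ [0,π), let $R_+$ and $R_-$ be the distances from z to the boundary of K in that direction and in the opposite one. Define

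$$\Phi_{m,k}=\int_K\int_0^\pi\varphi_{m,k}(R_+^2,R_-^2)\,d\theta\,dz,\qquad \Gamma=\sup_{m,k}\Phi_{m,k}.$$

At a fixed x, the lines for which the first integrand in (1) is at most t/x form an ellipse of area 4πt. For t = 1/(8πρ), this ellipse misses a given view with probability at least 1/2. So $c_\pm\ge\frac12\min(1,1/(8\pi\rho))$, and therefore Γ > 0. We will see that Γ is finite and that γ = Γ²/4.

## 4. A Lower Bound for All Networks

It is convenient to replace the budget by a price. Let $n^{-2+\eta}\le h\le n^{-1/2-\eta}$ for some fixed η > 0, and put

$$\sigma=(n^2h)^{-1/3},\qquad L=\log(1/\sigma),\qquad G_h(H)=h|H|+\frac{D(H)}{hL}.$$

Then L has order log n, and $n\sigma\sqrt{h\sigma}=1$. Both σ and h/σ are at most a negative power of n. Let G and $G^J$ be the infima of $G_h$ without and with junctions.

We use a standard consequence of Chernoff's bounds and a union bound over a polynomially fine grid.

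**(P)** With probability $1-O(n^{-10})$, every parallelogram of area a contains O(na + log n) cities, and every parallelogram inside K of area at least $(\log n)^2/n$ contains a city.

The following subdivision is used here and in Section 5. Put $\omega=\pi/\lceil L^2\rceil$ and divide the directions into *sectors* of angle ω. For each sector, take the x-axis along its bisector and tile the plane with squares of side ω. Keep the squares at distance at least ω from the complement of K. A sector together with one of its kept squares is a *patch*. Let $w_\pm$ be the values of $R_\pm^2$ at its center. The patches cover all but O(ω) of K × [0,π), and the step functions $w_\pm$ converge to $R_\pm^2$ in mean.

Suppose we are given a scale r ≥ σ with Wr = o(ω), and a number h′ between h and hL. Cut each patch into vertical *slabs* of width Wr. The incomplete last slabs have negligible total measure. In *slab coordinates*, x is measured from the left edge in units of r, and y is measured in units of $\sqrt{h'r}$. Energies computed in these coordinates must be multiplied by h′.

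The lines that have direction in the sector and meet the left edge of the slab form a rectangle Ω in the plane of lines. Both of its sides tend to infinity, and $|\Omega|\sim\omega^2/h'$. Give the slab the weight $\mathrm{wt}=Wrh'|\Omega|$. Then, uniformly in k,

$$\sum_{\text{slabs}}\mathrm{wt}\cdot\varphi_{m,k}(w_+,w_-)=\Phi_{m,k}+o(1). \tag{3}$$

An ordered pair (p,q) determines a source, consisting of the abscissa of p, the line pq and the sense of travel. For a random pair, this source has density $(1+o(1))\frac12R_\pm^2\,rh'$ on [0,W] × Ω.

**Theorem 1.** For fixed m, k and ε > 0, w.h.p.

$$G^J\ge\Phi_{m,k}-\varepsilon\qquad\text{and}\qquad G\ge\sqrt3\,\Phi_{m,k}-\varepsilon .$$

**Proof.** Take ε small and fix a small ξ > 0. Choose A large in terms of m and ε, and take δ from Lemma 1. Further constants $M,\delta_1,\delta_2,\delta_3$ will be chosen in that order. The events that we assume concern only the cities, so the argument applies to all networks H at once.

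A *block* is an interval $[r,rT^k]$, where r/σ is a power of $T^k$ and ξL ≤ log(r/σ) ≤ (1 − ξ)L. It has logarithmic length b = k log T and consists of the k windows $[rT^i,rT^{i+1}]$. With junctions, put α(r) = 1. Without junctions, put

$$\alpha(r)=3\cdot4^{-j}\qquad\text{when}\quad 4^{-j}L<\log(r/\sigma)\le4^{1-j}L.$$

For block r we use slabs with $h'=h/\sqrt{\alpha(r)}$. Note that h′ = O(h).

*Step 1: the energy of routes.* Consider only ordered pairs with |p − q| ≥ ω. Let g(t) be a shortest route from p to q, at unit speed. Let u be the unit vector from p toward q, and put v(t) = g(t) − p − tu. The detour equals

$$\int(1-g'\cdot u)\,dt=\frac12\int|v'|^2\,dt.$$

Use the reversed route for (q,p). Let $E_r$ be the energy of v on block r, summed over the pairs and divided by n(n − 1). Applying (1) to the first half of every route gives

$$2\sum_rE_r\le D(H). \tag{4}$$

*Step 2: straight parts of the network.* Let z be an interior point of an arc. A *witness of radius t* at z is a simple unit-speed path ψ: [−t,t] → H with

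$$\psi(0)=z,\qquad\int|\psi'-\psi'(0)|^2\le\delta_2h .$$

Let $Z_r$ be the set of z for which the supremum of the radii of witnesses lies in $[\delta_3r,3Wr]$. A point belongs to O(1) of these sets, so

$$\sum_r|Z_r|=O(|H|). \tag{5}$$

Call z *straight* if it has a witness of radius 3Wr and lies within Wr of an end of its own arc.

With junctions, put $H_r=H$. Without junctions, put $\ell=\sigma^{3/4}r^{1/4}$, and let $H_r$ consist of the points that lie on an arc of length at least $\ell/(\log n)^2$ and within 4Wr of an end of that arc. We claim that a witness of radius 3Wr at a straight point has all but o(r) of its length in $H_r$.

The condition on the ends is immediate. For the condition on lengths, cut the witness into O(r/ℓ) pieces of length at most ℓ. A piece contributing $a_i$ to the witness integral lies in a rectangle of area $O(\ell\sqrt{\ell a_i})$. By (P) and the Cauchy–Schwarz inequality, the number of cities on the witness is

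$$O\Bigl(n\ell\sqrt{hr}+\frac r\ell\log n\Bigr)=O\Bigl(\frac r\ell\log n\Bigr).$$

Its short arcs therefore have total length O(r/log n), which proves the claim.

*Step 3: a family of lines for each slab.* A *candidate* is the tangent line at a straight point within horizontal distance Wr of the slab, provided that this line lies in Ω at distance at least 1 from its boundary. Let $\Lambda_0$ be a maximal $3\delta_1$-separated set of candidates.

If $\delta_2$ is small enough, the witness of a candidate contains length at least (1 − ε)Wr of points that belong to $H_r$, have abscissa in the range of the slab, and have tangent line within $\delta_1$ of the candidate. This follows from Step 2, with Cauchy–Schwarz controlling positions and Chebyshev controlling directions. These sets of points are disjoint for different members of $\Lambda_0$ and for different slabs.

Extend $\Lambda_0$ periodically, with period cell Ω, to a set Λ. A uniform random translate of Λ is stationary, with intensity $\rho=|\Lambda_0|/|\Omega|$. Its values $c_\pm$ are averages over the sources in [0,W] × Ω. By the disjointness just noted,

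$$\sum_{\text{slabs}}\mathrm{wt}\cdot\rho\le\frac{h'|H_r|}{1-\varepsilon}. \tag{6}$$

*Step 4: routes follow these lines.* Call a window of a route *cheap* if v has energy at most $m^3h'$ on it. On a cheap window, $|v|=O(\sqrt{hr})$ and $\int|v'|^2=O(h)$. If M is large and $\delta_3$ is small, then outside a set of times of measure δr/2:

(a) $|g'(t)-u|\le M\sqrt{h/r}$;

(b) the route itself is a witness of radius $\delta_3r$ at g(t).

Both statements follow from Markov's inequality. For (b), the witness integral, integrated over t, is $O(\delta_3rh)$.

Call a cheap window *bad* if the times that satisfy (a) and $g(t)\in Z_r$ have measure more than δr/2. Suppose a given point z is visited in a cheap window at a time satisfying (a). Then p lies in a rectangle of area $O(r\sqrt{hr})$ around z, and q lies within $O(\sqrt{h/r})$ of the tangent at z. By (P), there are $O(n^2rh)$ such pairs. Integrating over $Z_r$ shows that block r has $O(n^2h|Z_r|)$ bad windows.

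Now take a cheap window, with index i, that is not bad. Assume that the line pq lies in Ω farther than a sufficiently large constant from the boundary. A route traverses whole arcs, so g(t) is within t ≤ Wr of an end of its arc. Hence, outside a set of times of measure δr, the point g(t) is straight and its tangent is at bounded distance from pq in slab coordinates. That tangent is a candidate, so it is within $3\delta_1$ of $\Lambda_0$.

Let f(x) be the component of $v(rT^ix)/\sqrt{h'rT^i}$ along the upward normal to u. Since ω → 0, the tangent at $g(rT^ix)$, viewed from the source of the pair, has value f(x) + o(1) and slope f′(x) + o(1) at x. For small $\delta_1$, it follows that f is δ-tangent to Λ[s,i] for every source s of the same sign within $\delta_1$ of the source of the pair. If that view is A-tame, Lemma 1 gives

$$c(\Lambda[s,i])\le\frac{\text{energy of }v\text{ on the window}}{h'}+\varepsilon . \tag{7}$$

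For a window that is not cheap, (7) is trivial.

Divide the sources into boxes with sides between $\delta_1/2$ and $\delta_1$. W.h.p. the number of pairs in every box is within $o(n^2rh)$ of its mean. To see this, apply Chernoff's bounds first to q given p and then to p. The relevant counts have scales $n\sqrt{h/r}$ and $nr\sqrt{hr}$, both at least a positive power of n, and there are polynomially many boxes.

Average (7) over the pairs and sources in each box, and sum over the boxes. Boxes near the boundary of Ω contribute o(1). By (2), views that are not tame contribute at most ερ to $w_+c_++w_-c_-$. Together with (3) and (6), this gives

$$\Phi_{m,k}\le(1+3\varepsilon)h'|H_r|+\frac{2E_r}{bh'}+\varepsilon+O(h|Z_r|)+o(1). \tag{8}$$

*Step 5: summing the blocks.* We claim that

$$\sum_r\frac{b}{\alpha(r)L}\,|H_r|\le(1+o(1))\,|H| . \tag{9}$$

With junctions this is clear. Without junctions, consider a point on an arc of length σ exp(t) whose distance from both ends is at least a fraction 1/L of that length. It belongs to $H_r$ only if

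$$t-O(\log L)\le\log(r/\sigma)\le4t+O(\log L).$$

Define $\chi=4^j/(3L)$ on $(4^{-j}L,4^{1-j}L]$ for every integer j. Since χ(4t) = χ(t)/4, we have $\int_t^{4t}\chi=1$ for all t > 0. The coefficients in (9) are bχ(log(r/σ)), and they are O(1/L). So the point receives total coefficient at most 1 + o(1). The remaining points have length at most 2|H|/L and receive total coefficient O(1). This proves (9).

Multiply (8) by $b/(L\sqrt{\alpha(r)})$ and sum over the blocks. By (4), (5) and (9),

$$(\Phi_{m,k}-\varepsilon-o(1))\sum_r\frac b{L\sqrt{\alpha(r)}}\le(1+3\varepsilon+o(1))\,G_h(H).$$

As n → ∞ and then ξ → 0, the sum on the left tends to 1 with junctions. Without junctions it tends to $\sum_{j\ge1}\sqrt{3\cdot4^{-j}}=\sqrt3$. Since ε is arbitrary, the theorem follows. □

## 5. A Construction That Attains the Bound

**Theorem 2.** Let m be fixed and sufficiently large, and put $U_m=(1+C/m)\sup_k\Phi_{m,k}+C/\sqrt m$. Then

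$$\limsup\mathbb E\,G^J\le U_m\qquad\text{and}\qquad\limsup\mathbb E\,G\le\sqrt3\,U_m .$$

**Proof.** We prescribe a route for every pair of cities and build the arcs that these routes use. The events assumed below fail with total probability $O(n^{-10})$. On failure we take a minimum spanning tree, for which $G_h=O(n^3)$.

The notation Õ hides powers of L. Let $P=\lceil\exp((\log L)^2)\rceil$, which eventually exceeds every such power.

*Step 1: the lines.* There are N *groups* of lines. Without junctions, put

$$N=\lceil\tfrac34\log_4L\rceil,\qquad\alpha_j=3\cdot4^{-j},\qquad\ell_j=\sigma P^2\exp(4^{-j}L)\quad(1\le j\le N).$$

With junctions, put N = 1, $\alpha_1=1$ and $\ell_1=\sigma P^2$. In both cases put

$$\ell_0=P^{-6},\qquad r_j=\ell_jP^4,\qquad h_j=h/\sqrt{\alpha_j}.$$

Let $k_j$ be the largest integer with $r_jT^{k_j+1}\le\ell_{j-1}P^3$. For large n we have $k_j\ge1$ and $k_j\log T\le\alpha_jL$.

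For group j, cover the patches with slabs, using $r=r_j$, $h'=h_j$ and $k=k_j$. In each slab sample a stationary set Λ whose value is within 1/m of $\varphi_{m,k}(w_+,w_-)$. Its intensity is at most Cm. Also sample a Poisson set Π of intensity $m^{-1/2}$. All samples are independent of each other and of the cities. By (2), we can fix A so that a view of Λ fails to be A-tame with probability at most $m^{-3}$.

*Step 2: a track for each source.* Work in slab coordinates relative to the source. We construct a track of Λ ∪ Π on $[1,T^k]$. Write $\|\lambda\|_x=|\lambda(x)|/\sqrt x+\sqrt x\,|\lambda'|$.

For x a power of two, let $\Theta_x\ge1$ be the least power of two with the following property. For every power of two $\theta\ge\Theta_x$, the set Π contains a rising and a falling line that vanish in [1.4x, 1.6x] and have $\sqrt x\,|\lambda'|\in[\theta,2\theta]$. Each of these two regions of lines has area 0.3θ². Hence $\Theta_x^2$ has an exponential tail and mean at most $C\sqrt m$. Choose one such line with $\theta=\Theta_x$ as the *default line* at x.

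Any two lines with $\|\cdot\|_x\le M$ can be joined by a *transfer* on [x,2x] of energy at most $C(M^2+\Theta_x^2)$. If they cross in [1.2x, 1.8x], switch there. Otherwise take the least power of two $\theta\ge\max(\Theta_x,5M)$. The corresponding rising and falling lines cross both given lines in [1.2x, 1.8x], and one of them does so in the required order.

Call a window *good* if its view of Λ is A-tame and has $c<m^3$. In a good window, Lemma 1 gives a track of energy at most c + 2, made of O(1) lines of size O(1). In the coordinates of the window, choose points in $[2,2^{m+1}]$ and in $[2^{-m-1}T,T/2]$ at which the current line satisfies $\|\lambda\|_x^2\le C(c+2)/m$. They exist by averaging. Keep the track between these points, and prolong its two end lines outward to the adjacent powers of two.

At all remaining powers of two use the default lines, and on all remaining dyadic intervals use transfers. A good window has at most 2m + 2 transfers. Any other window has expected energy at most $Cm^{5/2}\le m^3$, given Λ. So the expected energy in window i is at most

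$$(1+C/m)\,\mathbb E\,c(\Lambda[s,i])+Cm^{3/2}. \tag{10}$$

Each window has O(1) corners, and none is within distance 0.1 of its ends. For all the sources given by pairs of cities, we may assume that every $\Theta_x$ is at most L, and that every view of Π has Õ(1) lines of size at most L². The lines used in a window then have size O(L) in its view.

*Step 3: ideal routes.* Call a pair *ordinary* if |p − q| ≥ ω and both cities lie in kept squares of the sector of pq. A random pair fails to be ordinary with probability O(ω).

For each end of an ordinary pair and each group j, apply Step 2 in the slab containing that end. This gives a track at horizontal distances from $r_j$ to $r_jT^{k_j}$ from that end. Trim it within its first and last dyadic intervals, so that it starts at an abscissa divisible by $r_j$ and finishes at one divisible by $r_jT^{k_j}/2$. Call the result a *ride*.

The 2N rides have disjoint ranges of abscissas. Join them in order, and to p and q, by straight *flights*. We obtain the graph of a function F.

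Let β be the slope of pq and put $I(F)=\frac12\int(F'-\beta)^2$. At an end of a ride, let x be the horizontal distance to its city and let y be the height above pq. By (1), I(F) is at most the energy of the rides plus a constant times the sum of y²/x over their ends. That sum has mean $O(\sum_jh_j)=o(hL)$.

Now use (10) and the density of sources, remembering that each pair has two ends. Counting only ordinary pairs, we get

$$\frac{\mathbb E\,I(F)}{hL}\le\sum_j\sqrt{\alpha_j}\left(\Bigl(1+\frac Cm\Bigr)\sum_{\text{slabs}}\mathrm{wt}\cdot(w_+c_++w_-c_-)+\frac C{\sqrt m}\right)+o(1). \tag{11}$$

*Step 4: actual routes.* We replace F by a polygon from p to q whose vertices are nodes with increasing abscissas. Let $o_i$ be the vertical distance of the ith vertex from F. Let $d_i$ be the smaller of the horizontal gaps next to it, and put $Q=\sum_io_i^2/d_i$.

The second derivative of $\sqrt{1+s^2}$ is at most 1, so the detour of the polygon is at most its value of I. Linear interpolation does not increase I. The triangle inequality therefore gives

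$$\sqrt{\text{detour}}\le\sqrt{I(F)}+C\sqrt Q . \tag{12}$$

On a ride of group j, call the multiples of $\ell_j$ *posts*. If the ride is on line λ at post a, the route visits the *station* of (a,λ). With junctions, this is the point (a,λ(a)). Without junctions, it is a city with

$$a\le x\le a+\ell_j/2,\qquad|y-\lambda(x)|\le(\log n)^2/(n\ell_j).$$

Such a city exists by (P), and we choose one for all routes.

Without junctions we have $\ell_j^4\ge\sigma^3P^6\ell_{j-1}$. The distances of the stations from their lines therefore contribute

$$\tilde O\bigl(\ell_{j-1}P^3/(n^2\ell_j^4)\bigr)=\tilde O(hP^{-3})$$

to Q. A station's line differs from F at the station only near one of the O(L) corners of F. Each corner contributes a further $\tilde O(h\ell_j/r_j)$. So the stations contribute o(h) in all.

Flights use *hubs*. Put $\hat h=hL^{1/2}$ and consider the scales $s=2^i(n^2\hat h)^{-1/3}$, i ≥ 0. The hubs of scale s are the first $\lceil s^{-3/2}\hat h^{-1/2}\rceil$ cities. At the smallest scale every city is a hub. Joining all hubs of scale s that are within 20s of each other takes expected length $O(1/\hat h)$.

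Give each end of a flight a *base scale*. At a city it is the smallest scale. At the start of a ride of group j it is the scale in $[\ell_jP,2\ell_jP)$. At the finish of that ride it is the scale in $[\ell_{j-1}P,2\ell_{j-1}P)$.

For each end, take every scale s from the base scale up to one fifth of the horizontal length of the flight. Among the hubs of scale s whose horizontal distance from that end, into the flight, lies in [s, 1.5s], the route visits the one vertically nearest to F.

The function F is independent of the cities other than p and q. For t ≤ s, the offset of the chosen hub therefore exceeds t with probability at most $\exp(-t/(C\sqrt{\hat hs}))$. So the hub contributes $O(\hat h)$ to $\mathbb EQ$. We may also assume that all offsets are at most $(\log n)^2\sqrt{\hat hs}\le s$. Consecutive hubs are then joined by the arcs described above.

Only $O(L^{1/4}+N\log P)=O(L^{1/4})$ scales occur. The arcs between hubs thus have expected length o(1/h), and $\mathbb EQ=O(hL^{3/4})$. By (12) and Minkowski's inequality, (11) remains true with the detour in place of I(F).

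A pair that is not ordinary makes a single flight along pq, with the x-axis parallel to pq. It uses a second system of hubs, with $\hat h=hL^{3/2}$ and all O(L) scales. Pairs closer than five times the smallest scale are joined directly. The offset estimate remains valid near the boundary, because K contains a fixed fraction of every small disc centered in K. This system has expected length $O(L/\hat h)=o(1/h)$. It contributes $O(\omega L\hat h)=o(hL)$ to the mean detour.

*Step 5: the length of the remaining arcs.* The lines used for a slab lie in a fixed region of area (1 + o(1))|Ω|. Each is used over a horizontal range of at most $(1+2/T)Wr_j$. Its slope is o(1), and its stations have offsets $o(\ell_j)$. Hence the expected length of the arcs between consecutive stations on one line, multiplied by h, is at most

$$\sum_j\sqrt{\alpha_j}\,\Bigl(1+\frac2T+o(1)\Bigr)\sum_{\text{slabs}}\mathrm{wt}\cdot(\rho+m^{-1/2}). \tag{13}$$

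We show that the other two kinds of arcs add only a fraction o(1) to this bound.

First consider arcs between stations on different lines. Fix a line λ, a window index i, and an interval of abscissas of length $r_jT^i$. Consider all rides that have a corner on λ in this interval during their window i. The line λ has size O(L) in each of their views. So every line that any of them uses in that window has size O(L) in each of these views.

If one of these views of Λ is A-tame, there are Õ(1) such lines. If none is, the rides use only Poisson lines in that window, and again there are Õ(1) lines. Each corner on λ is a crossing with one of them. So there are Õ(1) choices for the post and for the next line. Each arc has length $O(\ell_j)$. Summing over i, these arcs add a fraction $\tilde O(\ell_j/r_j)=\tilde O(P^{-4})$.

Next consider an arc from the station of (a,λ) to a hub of base scale s. The slopes of λ and of the adjoining flight both differ from β by $\tilde O(\sqrt{h/s})$. The hub therefore lies in a parallelogram of area $\tilde O(s\sqrt{hs})$ determined by (a,λ). This parallelogram contains Õ(1) hubs of scale s in expectation, and each arc has length O(s). The posts at which these ends of rides can occur are spaced at least $sP^2/(4T^2)$ apart. So these arcs add a fraction $\tilde O(P^{-2})$.

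Add (11) and (13), and apply (3). We obtain $\mathbb E\,G_h(H)\le U_m\sum_j\sqrt{\alpha_j}+o(1)$. The sum equals 1 with junctions and is less than $\sqrt3$ without them. □

## 6. The Limit Theorem and a Heuristic

**Theorem 3.** Let n cities be independent and uniform in a compact convex planar region K of area one. Let η > 0 be fixed and let $n^{1/2+\eta}\le B\le n^{2-\eta}$. Then γ = Γ²/4 is positive and finite, and in probability

$$\frac{B\cdot\mathrm{OPT}(B)}{\log(n^2/B)}\to\gamma,\qquad\frac{B\cdot\mathrm{OPT}^J(B)}{\log(n^2/B)}\to\frac\gamma3 .$$

In particular, $\mathrm{OPT}(B)/\mathrm{OPT}^J(B)\to3$.

**Proof.** The choice Λ = ∅ shows that $\Phi_{m,k}\le Cm$, so $U_m$ is finite. Theorems 1 and 2 imply $\Gamma\le U_m$ for large m. Thus Γ is finite and $U_m\to\Gamma$.

A nonnegative random variable with matching bounds, from below in probability and from above in mean, converges in probability. Therefore $G^J\to\Gamma$ and $G\to\sqrt3\,\Gamma$ for every admissible sequence h.

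Consider either model, and let g be its limit. Taking h = g/(2B) shows that w.h.p. every network with |H| ≤ B satisfies

$$D(H)\ge(g/2-o(1))\,hL=(1-o(1))\,\frac{g^2L}{4B}.$$

For the converse take h = (1 + ε)g/(2B), and let H minimize $G_h$ to within o(1). Put X = h|H| and Y = D(H)/(hL), so that X + Y → g. For fixed t > 0, the lower bound for $G_{th}$ gives tX + Y/t ≥ g − o(1). Taking t slightly above and slightly below 1 shows that X and Y both tend to g/2. Hence w.h.p. |H| ≤ B and

$$D(H)=(1+\varepsilon+o(1))\,\frac{g^2L}{4B}.$$

Finally, $L\sim\frac13\log(n^2/B)$. The limiting constant is g²/12, which is Γ²/4 without junctions and Γ²/12 with them. □

The proof of Theorem 2 does not say how to find the sets Λ. If we omit them, it becomes an algorithm.

**Corollary.** For every ε > 0 there are a constant $C_\varepsilon$ and a randomized polynomial-time heuristic (with unit-cost arithmetic on coordinates) with the following property. Under the assumptions of Theorem 3 and for large n, with probability at least 1 − ε over the cities and its own choices, it returns a network without junctions satisfying |H| ≤ B and $D(H)\le C_\varepsilon\,\mathrm{OPT}(B)$.

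**Proof.** Run the construction of Theorem 2 with a fixed m and with Λ = ∅ in every slab. Outside a negligible event, $\Theta_x$ is determined by the values θ ≤ L². So only polynomially many lines, posts and hubs need to be examined.

Bounds (11) and (13) give $\mathbb E\,G_h(H)\le C'$ for a constant C′. Take h = 2C′/(εB). By Markov's inequality, $G_h(H)\le2C'/\varepsilon$ with probability at least 1 − ε/2. In that case |H| ≤ B and $D(H)\le(2C'/\varepsilon)^2L/B$. Theorem 3 completes the proof. □

## 7. Conclusions

For uniform cities in a convex planar region, Theorem 3 gives the optimal mean detour to within a factor 1 + o(1). It covers every budget that is polynomially separated from the lengths of the minimum spanning tree and the complete network. It also shows that junctions are worth exactly a factor of three in this range.

Three questions remain. We have not computed γ, or identified the families of lines that are optimal in Section 3. We have not treated budgets of order $\sqrt n$, where merely connecting the cities uses a fixed share of the budget, or budgets of size $n^{2-o(1)}$. Finally, our heuristic attains the optimal detour only up to a constant factor, and we do not know whether a polynomial-time heuristic can attain γ.
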